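\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[The transfer principle for rough densities]{The $p\to q$ transfer principle for random matching with rough densities holds from dimension four and can fail in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
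Two independent samples of size $n$ are drawn from the same density and matched at minimal $p$--cost. We assume only that the density is bounded above and away from zero on a bounded connected Lipschitz domain in $\R^d$. For $d\ge4$ and all $p,q\ge1$, we prove that the expected $q$--cost of this matching is $O(n^{1-q/d})$. In particular, the $p\to q$ transfer conjecture of D'Achille, Mattesini and Trevisan holds for $d\ge 4$, with no logarithmic loss. For $d\in\{2,3\}$ and $p\ge2$ we obtain the bound $O(n^{1-q/4})$, and for $p=2$ we show that the length scale $n^{-1/4}$ has the best possible exponent. When $d=3$ and $p=2$, the transfer principle fails for each $q>6$, for a suitable density on the cube. The proofs use an exact description of the law of a dual potential.
\end{abstract}

\maketitle

\section{Introduction and overview}

We study the edges of the optimal matching between two clouds $(X_i)_{i=1}^n$ and $(Y_j)_{j=1}^n$ of i.i.d.\ points in $\R^d$. The matching is the permutation $\sigma$ minimising $\sum_i|X_i-Y_{\sigma(i)}|^p$, where $p\ge1$.

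For uniform points in the cube and $d\ge3$, the minimal cost is of order $n^{1-p/d}$, so a typical edge has length $n^{-1/d}$. The minimisation does not directly control moments of order $q>p$. D'Achille, Mattesini and Trevisan \cite[Conjecture 1.1]{DMT} conjectured that nevertheless
\begin{equation}\label{eq:transfer}
\EE\Big[\sum_{i=1}^n|X_i-Y_{\sigma(i)}|^q\Big]\le c\,n^{1-q/d}\qquad\text{for every }q>p,
\end{equation}
with $c$ independent of $n$. They observed that this \emph{$p\to q$ transfer principle} would extend their concentration theorem from $p<d^2/2$ to all $p$. They also proposed to extend their analysis to densities bounded above and below on Lipschitz domains. We call such densities \emph{rough}, and we ask whether \eqref{eq:transfer} holds for them. The answer depends on the dimension.

\subsection{Main results and proof strategy (informal)}
Let both clouds have the same rough density.
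\begin{itemize}
\item If $d\ge4$ and $p\ge1$, then \eqref{eq:transfer} holds. With high probability the longest edge is $n^{-1/d}$ up to a power of $\log n$, and the cost is self-averaging.
\item If $d\in\{2,3\}$ and $p\ge2$, the same bounds on the edges hold with $n^{-1/4}$ in place of $n^{-1/d}$.
\item If $d\in\{2,3\}$ and $p=2$, then for every $\beta>1/4$ some rough density on the cube produces, with high probability, edges longer than $n^{-\beta}$. In dimension three, each $q>6$ admits a rough density violating \eqref{eq:transfer}.
\end{itemize}
See Theorem~\ref{thm:main}, Corollary~\ref{cor:conc} and Theorem~\ref{thm:counter}. Thus, for the quadratic cost and $d\ge2$, the worst-case exponent of the longest edge is exactly $1/\max(d,4)$.

Here is a heuristic for the number four, when $p=2$. The linearised problem is $\dv(\rho\nabla u)=\text{noise}$, and the noise at scale $R$ makes $u$ oscillate by $n^{-1/2}R^{2-d/2}$. If $\rho$ is rough, solutions may have an arbitrarily small H\"older exponent, so almost all of this oscillation can occur in a tiny ball. An oscillation $\ell^2$ can create an edge of length $\ell$. For $d<4$ the scale $R=1$ dominates and gives $\ell=n^{-1/4}$. For $d>4$ the microscopic scale dominates, and for $d=4$ all scales contribute equally.

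The proof of the upper bounds does not linearise around the identity map. It has three layers.

\medskip
\noindent(A) \emph{Geometric input: edges are bounded by fluctuations.}
We construct two dual potentials $\varphi$ and $\psi$ with the same law, such that every optimal edge $(x,y)$ satisfies
\[
2|x-y|^p\le(\varphi-\psi)(x)-(\varphi-\psi)(y).
\]
Their means cancel, so we never need to know how the mean depends on the density.

\medskip
\noindent(B) \emph{Combinatorial input: the law of the potential.}
Up to a constant, $\varphi$ has exactly the law of the potential that transports the density to the points $Y_j$, when these carry normalised independent exponential masses. The response of $\varphi$ to the masses is the Green function of a reversible Markov chain on the points.

\medskip
\noindent(C) \emph{Analytic tool: Poincar\'e and Nash inequalities.}
Where edges have length $\ell$ in microscopic units, the chain has resistance at most of order $\ell^{p-1}$. This bounds the fluctuations of $\varphi$ by roughly $\ell^{p-1}$, while (A) requires $\ell^p$, and the estimate closes. For $d=4$ the Nash bound alone loses a logarithm. We remove it by showing that dipoles decay faster than monopoles on average over their position.

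\subsection{Related literature and context}
The asymptotics of random matching go back to \cite{AKT}. The linearised equation was proposed in \cite{CLPS} and first justified in \cite{AST}. For rough densities and $d\ge3$, there is with high probability \emph{some} matching whose edges are all $O((\log n/n)^{1/d})$ \cite{GTS}. The long edges in Theorem~\ref{thm:counter} are therefore chosen by the optimiser, and are not forced by the sample.

Earlier bounds on optimal edges come from local optimality or from regularity theory \cite{AGT,GHO}. In the cube, the two-point swap argument of \cite{DMT} gives the length $n^{-p/(d(p+d))+o(1)}$. The closest result is due to Goldman, Koch and Trevisan \cite{GKT}. For uniform points on the torus and $d\ge3$, they prove \eqref{eq:transfer} up to logarithmic factors and deduce concentration for all $p\ge2$. Their estimate is of Calder\'on--Zygmund type. Such estimates fail for rough coefficients already in the linear theory \cite{Mey,PS}, and our counterexample is built from these classical singular solutions.

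Several of our tools have precedents. The bijection behind (B) is a form of Postnikov's correspondence between degree vectors in triangulations of a product of simplices \cite{Pos}; we give a direct proof. Lemma~\ref{lem:weighted} is a local, weighted relative of the strong concavity estimates used in the stability theory of optimal transport \cite{DM,MT}. Combining a spectral gap with Green function bounds is a standard method in stochastic homogenisation \cite{GO}, and Nash inequalities with degenerate weights appear in \cite{MO}. Feng \cite{Feng} uses heat kernel bounds to estimate the variance of the quadratic matching cost on the torus for $d\ge5$.

\subsection{Extensions and open problems}
Our results neither prove nor disprove \eqref{eq:transfer} for the uniform density on the three-dimensional cube. For rough densities with $d=3$ and $p=2$, we do not know whether it holds for all $q<6$. The counterexample is only for $p=2$. We have not optimised the power of the logarithm in the bound on the longest edge.

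\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:main} proves the upper bounds. Section~\ref{sec:counter} constructs the densities with long edges.

\section{The transfer principle for bipartite matching}\label{sec:main}

Let $d\ge2$, and let $\Omega\subset\R^d$ be bounded, open and connected, with Lipschitz boundary. Let $\mu$ be a probability measure on $\Omega$ whose density satisfies $\Lambda^{-1}\le\rho\le\Lambda$. The points $X_0,X_1,\dots$ and $Y_0,Y_1,\dots$ are i.i.d.\ with law $\mu$.

We write $\cC(\mathbf x,\mathbf y)$ for the minimal $p$--cost of a matching between two families of equal size, and $\sigma$ for the optimiser between $\mathbf X=(X_i)_{i=1}^n$ and $\mathbf Y=(Y_j)_{j=1}^n$. It is a.s.\ unique, as we shall see. Put
\[
\ell_n=|X_1-Y_{\sigma(1)}|,\qquad r_n=n^{-1/\max(d,4)} .
\]
In this section, the constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\Omega$, $\Lambda$ and $p$. In particular, they do not depend on integrability exponents.

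\begin{theorem}[\textsc{Transfer principle for rough densities}]\label{thm:main}
Assume that $d\ge4$ and $p\ge1$, or that $d\in\{2,3\}$ and $p\ge2$. There is $C=C(\Omega,\Lambda,p)$ such that, for all $n\ge1$ and $q\ge1$,
\[
\EE\Big[\sum_{i=1}^n|X_i-Y_{\sigma(i)}|^q\Big]\le n\,\big(Cq^{20}r_n\big)^q .
\]
Consequently, for $n\ge3$ and $A\ge1$,
\[
\PP\Big(\max_i|X_i-Y_{\sigma(i)}|\ge eC(A\log n)^{20}r_n\Big)\le n^{1-A}.
\]
\end{theorem}

For $d\ge4$ the order $n^{1-q/d}$ is optimal, since each edge is at least as long as the distance from $X_i$ to $\mathbf Y$.

\begin{corollary}[\textsc{Concentration for every exponent}]\label{cor:conc}
If $d\ge4$ and $p\ge1$, then for all $n\ge 1$ and $\lambda>0$,
\[
\PP\big(|\cC(\mathbf X,\mathbf Y)-\EE\,\cC(\mathbf X,\mathbf Y)|\ge\lambda n^{1-p/d}\big)\lesssim\lambda^{-2}n^{-1+2/d}.
\]
\end{corollary}

\subsection{The dual potential and its law}\label{ss:law}
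This subsection applies to all $d\ge2$ and $p\ge1$. We add the point $Y_0$ to the second cloud. For $0\le j\le n$ set $c_j(x)=|x-Y_j|^p$, and let $\gamma_j$ be the minimal cost of matching $\mathbf X$ to $\{Y_0,\dots,Y_n\}\setminus\{Y_j\}$. Define
\begin{equation}\label{eq:phi}
\varphi(x)=\min_{0\le j\le n}\{c_j(x)+\gamma_j\}=\cC\big(\mathbf X\cup\{x\},\mathbf Y\cup\{Y_0\}\big).
\end{equation}
A pair $(x,Y_j)$ is \emph{tight} if $j$ attains this minimum. Since $\varphi(Y_j)\le\gamma_j$,
\begin{equation}\label{eq:drop}
|x-Y_j|^p\le\varphi(x)-\varphi(Y_j)\qquad\text{if $(x,Y_j)$ is tight}.
\end{equation}

If $Y_i\ne Y_j$, the function $c_i-c_j$ is real analytic and nonconstant on the connected set $\R^d\setminus\{Y_i,Y_j\}$, so its level sets are null. Hence a.e.\ $x$ lies in exactly one tight pair, which we write $(x,T(x))$, and $|\nabla\varphi(x)|=p|x-T(x)|^{p-1}$. By \eqref{eq:phi}, every optimal matching of $(X_i)_{i=0}^n$ to $(Y_j)_{j=0}^n$ a.s.\ sends $X_0$ to $T(X_0)$. By exchangeability this proves that optimisers are a.s.\ unique. It also gives, for $q\ge0$,
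\begin{equation}\label{eq:typical}
\EE\int|x-T(x)|^q\,d\mu(x)=\EE\,\ell_{n+1}^q .
\end{equation}

\begin{lemma}[Optimal edges are tight]\label{lem:tight}
For each $j$, every edge of a matching that attains $\gamma_j$ is tight.
\end{lemma}

\begin{proof}
Let $(X_i,Y_l)$ be such an edge, and delete it from the matching. Superimpose an optimal matching for $\varphi(X_i)$, in which $X_i$ is used twice. The resulting bipartite multigraph has cost $\gamma_j-c_l(X_i)+\varphi(X_i)$. The vertices $Y_j$ and $Y_l$ have degree one, and all other vertices have degree two. The multigraph therefore splits into two matchings, each covering $\mathbf X$. One omits $Y_j$ and the other omits $Y_l$, so the cost is at least $\gamma_j+\gamma_l$. Thus $c_l(X_i)+\gamma_l\le\varphi(X_i)$.
\end{proof}

Exchanging the clouds gives a second potential $\psi(y)=\cC(\mathbf X\cup\{X_0\},\mathbf Y\cup\{y\})$, with the same law as $\varphi$. Apply Lemma~\ref{lem:tight} with $j=0$, and then \eqref{eq:drop}, to both potentials. Adding the two inequalities gives
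\begin{equation}\label{eq:key}
2|X_i-Y_{\sigma(i)}|^p\le(\varphi-\psi)(X_i)-(\varphi-\psi)(Y_{\sigma(i)}),\qquad 1\le i\le n .
\end{equation}

\begin{lemma}[Law of the cell masses]\label{lem:dirichlet}
Conditionally on $Y_0,\dots,Y_n$, the vector of masses $m_j=\mu(T=Y_j)$ is uniformly distributed on the unit simplex. The points $Y_j$ and the masses $m_j$ a.s.\ determine $(\gamma_j)_j$ up to an additive constant.
\end{lemma}

\begin{proof}
Fix distinct $Y_0,\dots,Y_n$ and an integer $J>n$. For each $n$-element set $I\subset\{1,\dots,J\}$, define $\gamma^I$, $\varphi^I$ and $T^I$ from $(X_i)_{i\in I}$ in place of $\mathbf X$. Let
\[
k^I_j=\#\{1\le i\le J:\ i\notin I,\ T^I(X_i)=Y_j\}.
\]
We claim that $I\mapsto k^I$ is a.s.\ injective.

Fix $j$. Match the points indexed by $I$ optimally, omitting $Y_j$, and send the other points by $T^I$. This assignment gives $k^I_l+1-\mathbf 1_{l=j}$ points to $Y_l$. By Lemma~\ref{lem:tight} it uses only tight pairs, so its cost is
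\[
\sum_{i=1}^J\varphi^I(X_i)-\sum_l(k^I_l+1)\gamma^I_l+\gamma^I_j .
\]
As $c_l\ge\varphi^I-\gamma_l^I$, no assignment with the same loads costs less. So, given the points, $k^I$ determines this number for every $j$, and hence determines $\gamma^I$ up to a constant. In particular it determines the tight pairs.

If $i\in I$, then $X_i$ lies in at least two tight pairs, because any one of its partners can be omitted. If $i\notin I$, then $X_i$ is independent of $\gamma^I$ and a.s.\ lies in only one. Thus $k^I$ determines $I$, as claimed.

There are $\binom Jn$ sets $I$, and $\binom Jn$ vectors of $n+1$ nonnegative integers with sum $J-n$. The map is therefore a.s.\ a bijection. By exchangeability, $k^{\{1,\dots,n\}}$ is uniform on these vectors. Divide by $J-n$ and let $J\to\infty$. The law of large numbers gives the first assertion.

Suppose now that $\gamma$ and $\gamma'$ produce the same positive masses, with maps $T$ and $T'$. Each map has minimal cost among maps with these masses, by the inequality $c_l\ge\varphi-\gamma_l$ and its analogue for $\gamma'$. Equality of the costs forces $(x,T'(x))$ to be tight for $\gamma$ at a.e.\ $x$. Hence $T=T'$ and $\nabla\varphi=\nabla\varphi'$ a.e. Since $\Omega$ is connected, $\varphi-\varphi'$ is constant on $\Omega$, and so is $\gamma-\gamma'$.
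\end{proof}

\subsection{Rescaling and local control of the potential}
Until the end of the proof of Theorem~\ref{thm:main} we work under its assumptions, and we dilate space by $L=1/r_n$. We keep the notation $\Omega$, $X_i$, $Y_j$, $\varphi$, $\psi$ for the dilated objects, but $\ell_n$ keeps its original meaning. Now $\mu$ denotes the measure with density $\rho(\cdot/L)$. Its total mass is $V=L^d$, and the points have law $\mu/V$. Set
\[
N=n/V=L^{\max(4-d,0)}\ge1 .
\]
By Lemma~\ref{lem:dirichlet}, we may represent the masses as
\begin{equation}\label{eq:masses}
m_j=Vw_j/W,\qquad W=w_0+\dots+w_n,
\end{equation}
where the $w_j$ are standard exponential variables, independent of each other and of the $Y_j$.

Balls $B(x,R)$ are intersected with $\Omega$. We write $u_B$ for the $\mu$-average of $u$ on $B$, and $\MM$ for the centred maximal operator of $\mu$. For $x\in\overline\Omega$ we have $\mu(B(x,R))\asymp\min(R,L)^d$. Thus $\MM$ is bounded on $L^s(\mu)$, uniformly in $s\ge3/2$. A bounded connected Lipschitz domain is a uniform domain, so it supports a $(1,1)$-Poincar\'e inequality on balls \cite{BS}. We use two standard consequences \cite{HK}, both invariant under dilation. For Lipschitz $u$ and $x,y\in\overline\Omega$,
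\begin{align}
|u(x)-u(y)|&\lesssim|x-y|\big(\MM|\nabla u|(x)+\MM|\nabla u|(y)\big),\label{eq:haj}\\
|u(x)-u(y)|&\lesssim|x-y|\big((|\nabla u|^{2d})_{B(x,C|x-y|)}\big)^{1/(2d)} .\label{eq:morrey}
\end{align}
We may assume that $n$ exceeds a constant. There is then $C_0\ge1$ with the following \emph{visibility property}. If $x,x'\in\Omega$ and $|x-x'|\le2$, there is a unit ball of points $z$ for which both segments $[x,z]$ and $[x',z]$ lie in $\Omega$ and have length less than $C_0$. This is clear away from the boundary. Near the boundary, intersect the interior cones at $x$ and $x'$ in one Lipschitz chart.

For $a\in\Omega$, let $f_a$ be the probability density with respect to $\mu$ that is proportional to $(1-|\cdot-a|)_+$. Put $\Pi u(a)=\int uf_a\,d\mu$. We have $f_a\lesssim1$ and $\int f_a(x)\,d\mu(a)\lesssim1$, so $\Pi$ is bounded on $L^s(\mu)$, uniformly in $s\ge1$.

Let $\nu$ be the probability measure on pairs $(a,b)\in\Omega^2$ proportional to
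\[
(1+|a-b|)^{-d-3}\,d\mu(a)\,d\mu(b).
\]
The normalising constant is of order $V$, and both marginals are comparable to $\mu/V$. The conditional mean of $|a-b|^2$, given either point, is bounded. We write
\[
\|F\|_s=\Big(\EE\int|F|^s\,d\nu\Big)^{1/s},\qquad s\ge\tfrac12,
\]
and regard a function on $\Omega$ as a function of $a$. Finally, define
\begin{multline*}
\kappa(x)=1+\max\big\{|z-Y_j|^{p-1}:\ z\in\overline{B(x,C_0)},\ (z,Y_j)\text{ tight}\big\}\\
+\mathbf 1_{p<2}\,\#\{j:|Y_j-x|\le C_0+1\}.
\end{multline*}

\begin{lemma}[Local slope]\label{lem:kappa}
If $x\in B(a,1)$, then $|\varphi(x)-\Pi\varphi(a)|\lesssim\kappa(a)$. For $s\ge4d$,
\[
\|\kappa\|_s\lesssim s+\big(\EE(\ell_{n+1}/r_n)^{(p-1)s}\big)^{1/s}.
\]
\end{lemma}

\begin{proof}
Let $x,x'\in B(a,1)$, and let $(x,Y_j)$ be tight. Then $\varphi(x')-\varphi(x)\le c_j(x')-c_j(x)\lesssim\kappa(a)$. Exchanging $x$ and $x'$ gives the first assertion.

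Next let $(z,Y_j)$ be tight, with $z\in\overline{B(x,C_0)}$ and $|z-Y_j|\ge1$. By \eqref{eq:drop} and \eqref{eq:morrey},
\[
|z-Y_j|^{p-1}\lesssim\big(\MM|\nabla\varphi|^{2d}(x)\big)^{1/(2d)} .
\]
The maximal inequality and \eqref{eq:typical} now bound the second term of $\kappa$. The third term occurs only when $d\ge4$, so that $N=1$. It is then binomial with bounded mean, and its $L^s$ norm is $O(s)$.
\end{proof}

\subsection{A Markov chain on the sample}
To differentiate $\varphi$ with respect to the masses, we smooth the minimum in \eqref{eq:phi}. For $\eps>0$ put
\[
\varphi_\eps(x)=-\eps\log\sum_je^{-(c_j(x)+\gamma^\eps_j)/\eps},\qquad
\pi_j(x)=e^{(\varphi_\eps(x)-c_j(x)-\gamma^\eps_j)/\eps},
\]
where $\gamma^\eps$ is chosen so that $\int\pi_j\,d\mu=m_j$ for all $j$. Such a vector exists and is unique up to a constant: it maximises $\int\varphi_\eps\,d\mu-\sum_jm_j\gamma_j^\eps$, which is strictly concave and tends to $-\infty$ at infinity, modulo constants. If $m_j=0$ we take $\gamma^\eps_j=+\infty$, and then $\varphi_\eps$ does not depend on $Y_j$.

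The map from the normalised vector $(e^{-\gamma^\eps_j/\eps})_j$ to $m/V$ is a continuous bijection of the closed simplex, hence a homeomorphism. So $\varphi_\eps$, modulo constants, is continuous in $m$ up to the boundary. It is smooth in the interior, by \eqref{eq:dm} below and the inverse function theorem.

For positive masses, the differences $\gamma^\eps_i-\gamma^\eps_j$ stay bounded as $\eps\to0$. Ties are null, so every limit point has cell masses $m$. By the uniqueness in Lemma~\ref{lem:dirichlet}, $\gamma^\eps\to\gamma$ and $\varphi_\eps\to\varphi$ uniformly, modulo constants.

Write $\mathrm E_x$, $\Var_x$ and $\Cov_x$ for moments under the probability vector $(\pi_j(x))_j$. For vectors $g,g'\in\R^{n+1}$ and a function $f$ on $\Omega$, set
\begin{gather*}
\langle g,g'\rangle=\sum_jm_jg_jg'_j,\qquad\cE(g,g')=\frac1\eps\int\Cov_x(g,g')\,d\mu(x),\\
\hat g(x)=\mathrm E_xg,\qquad\check f_j=\frac1{m_j}\int f\pi_j\,d\mu .
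\end{gather*}
The maps $g\mapsto\hat g$ and $f\mapsto\check f$ are adjoint, preserve positivity and constants, and contract every $L^s$ norm with $s\ge1$. Writing $\cE(g)=\cE(g,g)$, we have
\begin{equation}\label{eq:norm}
\langle g,g\rangle=\int\hat g^2\,d\mu+\eps\,\cE(g).
\end{equation}
The form $\cE$ is the Dirichlet form with the positive conductances $\eps^{-1}\int\pi_i\pi_j\,d\mu$. Let $P_t$ be its Markov semigroup, which is symmetric for $\langle\cdot,\cdot\rangle$. A variation $\dot\gamma$ of $\gamma^\eps$ produces the variations
\begin{equation}\label{eq:dm}
\dot\varphi_\eps(x)=\mathrm E_x\dot\gamma,\qquad\sum_jg_j\dot m_j=-\cE(g,\dot\gamma).
\end{equation}

The local resistance of this chain is measured by
\[
\kappa_\eps(x)=1+\sup_z\int_{[x,z]}\frac1\eps\Var_y(\partial_\theta c)\,dy,\qquad K=(\MM\MM\kappa_\eps^2)^{1/2}\ge1 .
\]
The supremum is over segments $[x,z]\subset\Omega$ of length less than $C_0$ that avoid the $Y_j$. Here $\theta$ is the direction of the segment, $dy$ is arc length, and $\partial_\theta c$ is the vector $(\partial_\theta c_j(y))_j$.

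\begin{lemma}[Weighted Poincar\'e inequality]\label{lem:weighted}
For $s\ge4$ we have $\limsup_{\eps\to0}\|K\|_s\lesssim\|\kappa\|_s$. Moreover, for every vector $g$ there is a function $H_g$ with $\int H_g^2\,d\mu\lesssim\cE(g)$ such that, for a.e.\ $x,a,b$ and all $R\ge1$,
\begin{align}
|\hat g(x)-\Pi\hat g(x)|^2&\lesssim KH_g^2(x),\label{eq:w1}\\
|\Pi\hat g(a)-\Pi\hat g(b)|^2&\lesssim|a-b|^2\big(KH_g^2(a)+KH_g^2(b)\big),\label{eq:w2}\\
|\hat g(x)-\hat g_{B(x,R)}|^2&\lesssim R^2KH_g^2(x).\label{eq:w3}
\end{align}
\end{lemma}

\begin{proof}
Along an admissible segment, differentiation gives
\begin{equation}\label{eq:line}
\partial_\theta\varphi_\eps=\mathrm E_y\partial_\theta c,\qquad
\tfrac1\eps\Var_y(\partial_\theta c)=\mathrm E_y\partial_\theta^2c-\partial_\theta^2\varphi_\eps,\qquad
\partial_\theta\hat g=-\tfrac1\eps\Cov_y(g,\partial_\theta c).
\end{equation}
Integrate the middle identity over the segment. By the first identity, the term $\partial_\theta^2\varphi_\eps$ contributes at most $2p\sup_y\mathrm E_y|y-Y|^{p-1}$. Where $|y-Y_j|\ge1$, we have $\partial_\theta^2c_j\lesssim|y-Y_j|^{p-1}$. Where $|y-Y_j|\le1$, we have $\partial^2_\theta c_j\lesssim1$ if $p\ge2$. If $p<2$, convexity bounds the integral of $\pi_j\partial_\theta^2c_j$ over that part of the segment by $2p$. Thus
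\[
\kappa_\eps(x)\lesssim1+\sup_{y\in B(x,C_0)}\sum_j\pi_j(y)|y-Y_j|^{p-1}+\mathbf 1_{p<2}\,\#\{j:|Y_j-x|\le C_0+1\}.
\]
If $\eps\to0$, $y_\eps\to y$ and $(y,Y_j)$ is not tight, then $\pi_j(y_\eps)\to0$. By compactness, $\limsup\kappa_\eps\lesssim\kappa$. For fixed $n$ the functions $\kappa_\eps$ have a deterministic bound. The reverse Fatou lemma and the maximal inequality give the first assertion.

By the last identity in \eqref{eq:line} and Cauchy--Schwarz,
\[
|\hat g(x)-\hat g(z)|^2\le\kappa_\eps(x)\int_{[x,z]}\tfrac1\eps\Var_y(g)\,dy .
\]
Let $e(x)^2$ be the line integral on the right, integrated over all admissible $z$. Fubini's theorem gives $\int e^2\,d\mu\lesssim\cE(g)$. Put $G=\kappa_\eps^{1/2}e$. Averaging over the ball in the visibility property, we obtain
\[
|\hat g(x)-\hat g(x')|\lesssim G(x)+G(x')\qquad\text{for a.e.\ $x,x'$ with }|x-x'|\le2 .
\]
Hence $|\hat g-\Pi\hat g|\lesssim\MM G$ and $|\nabla\Pi\hat g(a)|\lesssim G_{B(a,1)}$ a.e. The latter gives $\MM|\nabla\Pi\hat g|\lesssim\MM G$, so by \eqref{eq:haj},
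\[
|\Pi\hat g(a)-\Pi\hat g(b)|\lesssim|a-b|\big(\MM G(a)+\MM G(b)\big).
\]
Combining these bounds and averaging over $B(x,R)$ gives $|\hat g(x)-\hat g_{B(x,R)}|\lesssim R\,\MM\MM G(x)$. Finally, H\"older's inequality gives $\MM G\le\MM\MM G\le K^{1/2}H_g$ with $H_g=(\MM\MM e^{4/3})^{3/4}$. The maximal inequality in $L^{3/2}$ yields $\int H_g^2\,d\mu\lesssim\int e^2\,d\mu$.
\end{proof}

We now estimate the decay of a dipole under the semigroup. Put
\[
v_t=P_t(\check f_a-\check f_b),\qquad S_t=\langle v_t,v_t\rangle .
\]
We shall have to integrate $S_t^{1/2}$ in time. The first bound below just fails to be enough. The second has a better power of $t$, in a weak norm.

\begin{lemma}[Decay of dipoles]\label{lem:heat}
For sufficiently small $\eps$, and all $t\ge1$ and $s\ge1$,
\[
\|S_t\|_s\lesssim Nt^{-2}\|K\|_{2s}^2,\qquad\|S_t\|_{1/2}\lesssim Nt^{-5/2}\|K\|_5^5 .
\]
\end{lemma}

\begin{proof}
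We shall use the spectral bound $\cE(P_tg)\le t^{-1}\langle P_{t/2}g,P_{t/2}g\rangle$.

\emph{First bound.} Let $u_t=P_t\check f_a-1/V$ and $U_t(a)=\langle u_t,u_t\rangle$. Then $|u_t|\lesssim1$, $U_t\lesssim1$, $\int|\hat u_t|\,d\mu\le2$ and $\int\hat u_t\,d\mu=0$. The average of $\hat u_t$ on $B(x,R)$ is $O(R^{-d})$, and it vanishes when $R$ exceeds the diameter of $\Omega$. By the definition of $N$,
\[
|(\hat u_t)_{B(x,R)}|\lesssim NR^{-4}\qquad(R\ge1).
\]
Multiply by $|\hat u_t|$ and use \eqref{eq:w3} and Young's inequality. This gives
\[
\hat u_t^2\lesssim R^2KH_{u_t}^2+NR^{-4}|\hat u_t| .
\]
Let $\tau>0$. Where $K\le\tau$, choose $R=(\tau/K)^{1/2}$. Where $K>\tau$, use $\hat u_t^2\lesssim|\hat u_t|$. In both cases
\[
\hat u_t^2\lesssim\tau H_{u_t}^2+N\tau^{-2}K^2|\hat u_t| .
\]
We integrate, using \eqref{eq:norm} and the spectral bound:
\[
U_t\lesssim\frac{\tau+\eps}t\,U_{t/2}+N\tau^{-2}\int K^2|\hat u_t|\,d\mu .
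\]
Put $h=K^2$. By symmetry and positivity of $P_t$, the last integral is at most $\Pi\widehat{P_t\check h}(a)+h_\Omega$. Its $\|\cdot\|_s$ norm is therefore $O(\|K\|_{2s}^2)$. Take $\tau=c_0t$ with $c_0$ a small constant, and $\eps\le c_0$. For $t\ge1$ we get
\[
\|U_t\|_s\le\tfrac18\|U_{t/2}\|_s+CNt^{-2}\|K\|_{2s}^2 .
\]
Iterate down to $t\le1$, where $U_t\lesssim1$. Since $N,K\ge1$, the result is
\begin{equation}\label{eq:mono}
\|U_t\|_s\lesssim Nt^{-2}\|K\|_{2s}^2\qquad(t>0).
\end{equation}
As $S_t\le2U_t(a)+2U_t(b)$, the first bound follows, in fact for all $t>0$.

\emph{Second bound.} Where $K\le\sqrt t$, \eqref{eq:w1} gives $\hat v_t^2\lesssim\sqrt t\,H_{v_t}^2+(\Pi\hat v_t)^2$. Elsewhere $\hat v_t^2\lesssim t^{-5/2}K^5|\hat v_t|$. Thus
\begin{equation}\label{eq:three}
S_t\lesssim t^{-1/2}S_{t/2}+t^{-5/2}\int K^5|\hat v_t|\,d\mu+\int(\Pi\hat v_t)^2\,d\mu .
\end{equation}
By the arguments above, the first two terms have $\|\cdot\|_1$ norm $O(Nt^{-5/2}\|K\|_5^5)$.

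For the third term we exchange the source and the point of evaluation. Let $g^x=P_t\check f_x$. By symmetry, $\Pi\hat v_t(x)=\Pi\widehat{g^x}(a)-\Pi\widehat{g^x}(b)$. So \eqref{eq:w2} gives
\[
\int(\Pi\hat v_t)^2\,d\mu\lesssim|a-b|^2\big(KZ(a)+KZ(b)\big),\qquad Z=\int H_{g^x}^2\,d\mu(x).
\]
We have $\int Z\,d\mu\lesssim\int\cE(g^x)\,d\mu(x)\le t^{-1}\int U_{t/2}\,d\mu$. By \eqref{eq:mono}, $\|Z\|_1\lesssim Nt^{-3}\|K\|_2^2$. Cauchy--Schwarz now gives
\[
\big\||a-b|^2KZ(a)\big\|_{1/2}\le\big\||a-b|^2K(a)\big\|_1\|Z\|_1\lesssim Nt^{-3}\|K\|_2^3,
\]
and the same holds at $b$. Insert this in \eqref{eq:three}.
\end{proof}

\subsection{Fluctuations of the potential}
The potential depends on the positions $Y_j$ as well as on the masses. But a point of zero mass can be moved without any effect. Derivatives in the masses therefore control both sources of randomness.

\begin{lemma}[Poincar\'e inequality in the masses]\label{lem:poincare}
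Let $F$ be a bounded measurable function of $(Y_j,w_j)_{j=0}^n$. Assume that, for each $j$, it is continuous in $w_j\ge0$ and $C^1$ in $w_j>0$, and that its value at $w_j=0$ does not depend on $Y_j$. Then, for $0<\eta<1$ and $s\ge2$,
\[
\big(\EE|F-\EE F|^s\big)^{1/s}\lesssim s\,\eta^{-1/2}\big(\EE\,\Gamma^s\big)^{1/s},\qquad\Gamma^2=\sum_jw_j^{1-\eta}(\partial_{w_j}F)^2 .
\]
\end{lemma}

\begin{proof}
We have $\int_0^wu^{\eta-1}e^{u/2}\,du\lesssim\eta^{-1}e^{w/2}$. For a function $h$ of one variable, Cauchy--Schwarz then gives
\[
(h(w)-h(0))^2\lesssim\eta^{-1}e^{w/2}\int_0^wh'(u)^2u^{1-\eta}e^{-u/2}\,du .
\]
Integrating against $e^{-w}$ yields
\[
\int_0^\infty(h(w)-h(0))^2e^{-w}\,dw\lesssim\eta^{-1}\int_0^\infty h'(w)^2w^{1-\eta}e^{-w}\,dw .
\]
The variance of $F$ in the pair $(Y_j,w_j)$ is at most its mean squared distance from its value at $w_j=0$. By tensorisation, $\Var F\lesssim\eta^{-1}\EE\,\Gamma^2$.

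Subtract a median from $F$, and apply this inequality to $\operatorname{sgn}(F)|F|^{s/2}$. That variable has median zero, so its second moment is at most twice its variance. We obtain $\EE|F|^s\lesssim s^2\eta^{-1}\EE[|F|^{s-2}\Gamma^2]$. H\"older's inequality concludes, and centring at the mean costs a factor of two.
\end{proof}

\begin{proposition}[Fluctuations of increments]\label{prop:fluct}
Fix $\delta\in(0,1]$ and let $F=\Pi\varphi(a)-\Pi\varphi(b)$. If $s\ge5$ and $n\ge20s/\delta$, then
\[
\|F-\EE F\|_s\lesssim\delta^{-3/2}s^{5/2}\,\|\kappa\|_{(1+\delta)s}^{1+\delta},
\]
where $\EE F$ is taken with $(a,b)$ fixed.
\end{proposition}

\begin{proof}
Let $F_\eps=\Pi\varphi_\eps(a)-\Pi\varphi_\eps(b)$, which satisfies the assumptions of Lemma~\ref{lem:poincare}. Put $g=\int_0^\infty v_t\,dt$. Then $\langle g,1\rangle=0$ and $\cE(g,\cdot)=\langle\check f_a-\check f_b,\cdot\rangle$. By \eqref{eq:dm},
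\[
\dot F_\eps=\langle\check f_a-\check f_b,\dot\gamma\rangle=\cE(g,\dot\gamma)=-\sum_jg_j\dot m_j .
\]
With \eqref{eq:masses}, this gives $\partial_{w_j}F_\eps=-Vg_j/W$.

Set $\eta=\delta/(20s)$ and $S'_t=\sum_jm_jv_{t,j}^2/w_j$. The inequalities of Minkowski and H\"older give
\begin{equation}\label{eq:Gamma}
\Gamma=\Big(\frac VW\sum_jm_jw_j^{-\eta}g_j^2\Big)^{1/2}\le\int_0^\infty\Big(\frac VW\Big)^{1/2}S_t^{(1-\eta)/2}(S'_t)^{\eta/2}\,dt .
\end{equation}
We have $v_t^2\lesssim P_t\check f_a+P_t\check f_b$, and the $\nu$-average of the right side is $O(1/V)$ at every $j$. Hence $\|S'_t\|_1\lesssim\EE[(n+1)/W]\le2$. Also $W$ has the Gamma law with parameter $n+1$, and $1/(2\eta)\le n/2$. So $\|V/W\|_{1/(2\eta)}\lesssim1/N$.

Write $S_t^{(1-\eta)/2}=S_t^{(1-9\eta)/2}S_t^{4\eta}$. Our choice of $\eta$ ensures that
\[
\eta+\frac1{(1+\delta)s}+8\eta+\frac\eta2\le\frac1s .
\]
By H\"older's inequality, the $\|\cdot\|_s$ norm of the integrand in \eqref{eq:Gamma} is at most
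\[
\|V/W\|_{1/(2\eta)}^{1/2}\;\|S_t\|_{(1+\delta)s/2}^{(1-9\eta)/2}\;\|S_t\|_{1/2}^{4\eta}\;\|S'_t\|_1^{\eta/2}.
\]
For $t\le1$ this is $O(1)$. For $t\ge1$, Lemma~\ref{lem:heat} bounds it by a constant times
\[
N^{-\eta/2}\,t^{-(1-9\eta)-10\eta}\,\|K\|_{(1+\delta)s}^{1+11\eta}\le t^{-1-\eta}\|K\|_{(1+\delta)s}^{1+\delta}.
\]
Thus $\|\Gamma\|_s\lesssim\eta^{-1}\|K\|_{(1+\delta)s}^{1+\delta}$. Apply Lemma~\ref{lem:poincare} for each $(a,b)$ and integrate against $\nu$. Finally let $\eps\to0$ with $n$ fixed, using bounded convergence and the first assertion of Lemma~\ref{lem:weighted}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $\delta=\delta(p)\in(0,1]$ with $(p-1)(1+\delta)^2\le p-\frac34$. It suffices to treat $q=(p-\frac12)s$ with $s\ge4d+6$, since smaller $q$ follow by H\"older's inequality. Set
\[
A_n=\big(\EE(1+\ell_n/r_n)^q\big)^{1/q}.
\]
We must show that $A_n\lesssim s^{20}$. The trivial bound $A_n\lesssim n$ proves this for $n\le Cs$, so assume $n\ge Cs$ with $C$ large.

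Let $\kappa'$ be the analogue of $\kappa$ for $\psi$, and put
\[
D(a,b)=|\Pi(\varphi-\psi)(a)-\Pi(\varphi-\psi)(b)|+\kappa(a)+\kappa(b)+\kappa'(a)+\kappa'(b).
\]
The increments of $\Pi\varphi$ and $\Pi\psi$ have the same expectation. Proposition~\ref{prop:fluct}, with exponent $(1+\delta)s$, and Lemma~\ref{lem:kappa} therefore give
\begin{equation}\label{eq:D}
\|D\|_{(1+\delta)s}\lesssim s^{5/2}\|\kappa\|_{(1+\delta)^2s}^{1+\delta}\lesssim s^5A_{n+1}^{p-3/4}.
\end{equation}
Here we used $(p-1)(1+\delta)^2s\le q$, $r_{n+1}\le r_n$ and $A_{n+1}\ge1$.

By \eqref{eq:key} and Lemma~\ref{lem:kappa}, in the dilated space we have
\[
(1+|X_i-Y_{\sigma(i)}|)^p\lesssim D(a,b)\qquad\text{for }a\in B(X_i,1),\ b\in B(Y_{\sigma(i)},1).
\]
Raise this to the power $s$ and integrate against $\nu$ over these pairs. Since $q\le ps-d-3$,
\[
(1+|X_i-Y_{\sigma(i)}|)^q\le C^sV\int\mathbf 1_{|a-X_i|<1}\,D^s\,d\nu .
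\]
Average over $i$ and take expectations. The variable $N^{-1}\#\{1\le i\le n:|a-X_i|<1\}$ has bounded moments of each fixed order. So H\"older's inequality gives $A_n^q\le C^s\|D\|_{(1+\delta)s}^s$. Together with \eqref{eq:D},
\[
A_n^{p-1/2}\le Cs^5A_{n+1}^{p-3/4}.
\]
Put $B=(Cs^5)^4$ and $\vartheta=(p-\frac34)/(p-\frac12)<1$. The last inequality reads $A_n/B\le(A_{n+1}/B)^\vartheta$, and it also holds at every larger index. Hence
\[
A_n/B\le(A_{n+k}/B)^{\vartheta^k}\qquad(k\ge1).
\]
Since $1\le A_{n+k}\lesssim n+k$, the right side tends to $1$. Thus $A_n\le B\lesssim s^{20}$, which is the moment bound. The bound on the longest edge follows from Markov's inequality with $q=A\log n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conc}]
We return to the original scale and argue as in \cite{DMT}. The measure $\mu$ satisfies a Poincar\'e inequality, because it is comparable to Lebesgue measure on a bounded connected Lipschitz domain. Tensorisation and Theorem~\ref{thm:main} give
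\[
\Var\cC(\mathbf X,\mathbf Y)\lesssim\EE\sum_i|X_i-Y_{\sigma(i)}|^{2p-2}\lesssim n^{1-(2p-2)/d},
\]
where Jensen's inequality covers $2p-2<1$. Chebyshev's inequality concludes.
\end{proof}

\section{Long edges in dimensions two and three}\label{sec:counter}

We now take $p=2$ and $\Omega=(-\frac12,\frac12)^d$ with $d\in\{2,3\}$, at the original scale. We write $x'$ for the first two coordinates of $x$. Constants may depend on the density and on $q$.

\begin{theorem}[\textsc{Sharpness of the exponent $1/4$}]\label{thm:counter}
Let $p=2$, $d\in\{2,3\}$ and $\beta\in(\frac14,\frac13)$. There is a probability density on the cube, bounded above and away from zero and smooth off $\{x'=0\}$, such that
\[
\PP\Big(\max_i|X_i-Y_{\sigma(i)}|\ge n^{-\beta}\Big)\longrightarrow1,
\]
and such that, for every $q>2$ and all sufficiently large $n$,
\[
\EE\Big[\sum_{i=1}^n|X_i-Y_{\sigma(i)}|^q\Big]\ge n^{1-\beta(q+2)} .
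\]
In particular, when $d=3$, for every $q>6$ there is such a density for which \eqref{eq:transfer} fails.
\end{theorem}

\begin{lemma}[A weakly singular solution]\label{lem:singular}
There are arbitrarily small $\alpha>0$ with the following property. There exist a probability density $\rho=\rho(x')$, bounded above and away from zero, and a nonconstant function $\zeta=\zeta(x')$, both smooth on $\overline\Omega\setminus\{x'=0\}$, such that $\dv(\rho\nabla\zeta)=0$ there, the normal derivative of $\zeta$ vanishes on $\partial\Omega\setminus\{x'=0\}$, and
\[
|\nabla\rho|\lesssim|x'|^{-1},\qquad|\nabla^k\zeta|\lesssim|x'|^{-\alpha-k}\quad(k=0,1,2).
\]
\end{lemma}

\begin{proof}
For a smooth positive weight $\rho_0$ on the circle, let $\alpha^2$ be the first nonzero eigenvalue of $-(\rho_0\Theta')'=\alpha^2\rho_0\Theta$, with eigenfunction $\Theta$. Take $\rho_0$ equal to $1$ on two opposite arcs and very small on two arcs that separate them. A test function that passes from $1$ to $-1$ across the latter arcs shows that $\alpha$ can be arbitrarily small.

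In polar coordinates on the unit disc, $(R^\alpha+R^{-\alpha})\Theta(\theta)$ solves the equation with coefficient $\rho_0(\theta)$ away from the origin. Its radial derivative vanishes at $R=1$. Let $\Phi$ map the square conformally onto the disc, with $\Phi(0)=0$. By Schwarz reflection, $\Phi$ is holomorphic near the closed square, including its right-angled corners. Its only zero there is the simple zero at $0$. Take $\rho$ proportional to $\rho_0(\arg\Phi)$, and
\[
\zeta=(|\Phi|^\alpha+|\Phi|^{-\alpha})\,\Theta(\arg\Phi).
\]
The equation and the boundary condition are conformally invariant in the plane. The bounds follow from the formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Fix $\beta_0\in(\frac14,\beta)$. Take $\rho$ and $\zeta$ from Lemma~\ref{lem:singular}, with $\alpha<1$ so small that $\beta_0(2-\alpha)>\frac12$. Put $r=n^{-\beta_0}$ and $\zeta_r=\chi(|x'|/r)\zeta$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Then
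\begin{equation}\label{eq:zeta}
|\nabla^k\zeta_r|\lesssim r^{-\alpha}(r+|x'|)^{-k}\qquad(k=0,1,2).
\end{equation}

Let $\varphi$ and $T$ be as in Section~\ref{ss:law}, and put $h(x)=T(x)-x=-\frac12\nabla\varphi(x)$. Consider
\[
Q=\int\big(\zeta_r(x+h(x))-\zeta_r(x)\big)\,d\mu(x)=\sum_{j=0}^nm_j\Big(\zeta_r(Y_j)-\int\zeta_r\,d\mu\Big).
\]
By Lemma~\ref{lem:dirichlet}, we may take $m_j=w_j/W$ with independent exponential $w_j$. Since $\zeta_r\to\zeta$ in $L^2(\mu)$, the central limit theorem shows that $\sqrt n\,Q$ converges in law to a centred Gaussian of variance $2\Var_\mu\zeta>0$.

We next bound $Q$ in terms of $h$. For large $n$, the function $f=\dv(\rho\nabla\zeta_r)$ is supported in $\{|x'|\le2r\}$ and satisfies $|f|\lesssim r^{-2-\alpha}$. The boundary condition gives $\int f\,dx'=0$. Integrate by parts, and use the Poincar\'e inequality on the disc of radius $2r$ in each planar slice:
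\[
\Big|\int\nabla\zeta_r\cdot h\,d\mu\Big|=\frac12\Big|\int\varphi f\,dx\Big|\lesssim r^{-1-\alpha}\int_{|x'|\le2r}|h|\,dx .
\]
The remainder satisfies
\[
|\zeta_r(x+h)-\zeta_r(x)-\nabla\zeta_r(x)\cdot h|\lesssim r^{-\alpha}\frac{|h|^2}{(r+|x'|)^2}.
\]
Indeed, if $|h|\le(r+|x'|)/2$ this is Taylor's formula with \eqref{eq:zeta}. Otherwise we bound the three terms separately by \eqref{eq:zeta}. For $q>2$, H\"older's inequality now yields
\[
|Q|\lesssim r^{2-\alpha}(A+A^2),\qquad A=r^{-1-2/q}\|h\|_{L^q(\mu)} .
\]
But $\sqrt n\,r^{2-\alpha}\to0$, while $\sqrt n\,Q$ has a nondegenerate Gaussian limit. Hence $A\to\infty$ in probability, and
\begin{equation}\label{eq:lower}
\PP\big(\|h\|_{L^q(\mu)}\ge n^{-\beta_0(1+2/q)}\big)\longrightarrow1 .
\end{equation}
By \eqref{eq:typical}, $\EE\,\ell_{n+1}^q\ge\frac12n^{-\beta_0(q+2)}$ for large $n$. As $\beta_0<\beta$, this proves the moment bound.

For the longest edge, choose $q$ with $\beta_1=\beta_0(1+2/q)<\beta$. By \eqref{eq:lower}, with probability tending to one there is a tight pair $(x,y)$ of length $\lambda\ge n^{-\beta_1}$. Since $\beta_1<1/d$, a union bound over a grid shows that, with probability tending to one, every point of the cube is within $n^{-\beta_1}/10$ of $\mathbf X$.

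We finish with the midpoint argument of \cite{DMT}. Take $X_i$ within $\lambda/10$ of $z=(x+y)/2$. Both $(x,y)$ and $(X_i,Y_{\sigma(i)})$ are tight, so exchanging their partners cannot lower the cost. This says $(X_i-x)\cdot(Y_{\sigma(i)}-y)\ge0$, and therefore
\[
(X_i-x)\cdot(Y_{\sigma(i)}-X_i)\ge(X_i-x)\cdot(y-X_i)=\frac{\lambda^2}4-|X_i-z|^2\ge\frac{\lambda^2}5 .
\]
As $|X_i-x|\le\lambda$, we get $|X_i-Y_{\sigma(i)}|\ge\lambda/5\ge n^{-\beta}$ for large $n$.

Finally, if $q>6$ then $(q+2)/4<q/3$. We can then choose $\beta>\frac14$ with $\beta(q+2)<q/3$, and the moment bound contradicts \eqref{eq:transfer} for $d=3$.
\end{proof}

\end{document}
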